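# Degeneracy Is OK by Exchange: A Short Proof of Log-squared Regret for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit accept/reject Network Revenue Management with $T$ IID queries of finitely many types. Each type has a fixed consumption vector and a reward whose density is bounded below on an interval. Jiang, Ma and Zhang showed that a boundary-attracted re-solving policy has $O(\log^2T)$ regret in this model, with no non-degeneracy condition. We give a short, self-contained proof for the same policy under the same assumption. One exchange argument places an optimal hindsight solution near the fluid solution. A second makes that solution agree with the policy's current decision. The proof needs no intermediate relaxation, dual variable or perturbation theorem.

## 1. Introduction

In Network Revenue Management (NRM), a seller holds fixed stocks of several resources and receives $T$ queries in sequence. Each query offers a reward for a bundle of resources and must be accepted or refused on arrival. The queries are IID from a known distribution. The *regret* of a policy is the expected amount by which it falls short of the best allocation in hindsight.

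The usual policies re-solve a fluid program, in which future demand is replaced by its mean. They are hardest to analyze when this program is degenerate, since a small change in capacity can then move its dual prices a long way. Jiang, Ma and Zhang (2022), henceforth JMZ, proved that $O(\log^2T)$ regret remains attainable with continuous rewards, however degenerate the program is.

> **Our contribution.** We prove the log-squared theorem of JMZ from two exchange arguments and Hoeffding's inequality, working only with primal solutions of the hindsight linear program.

We first describe the existing routes to this bound.

**The semi-fluid proof.** JMZ introduce a relaxation that knows how many queries of each type will arrive but averages over their rewards. They need its solution to be close to the fluid solution. To show this, they discretize both convex programs, extend the sensitivity analysis of Mangasarian and Shiau (1987) so that its constant does not depend on the mesh, and pass to a limit. They then bound the loss in each period by second-order expansions in three regimes.

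**Proofs for simulation-based policies.** Besbes, Kanoria and Kumar (2024) carry the guarantee over to a policy that simulates future demand. Zhang (2026b) analyzes such a policy directly, in a model that also allows random sizes. That proof averages acceptance cutoffs along a segment of capacities and compares pairs of sample paths using Hoffman's error bound. It assumes an upper bound on the densities and capacities of order $T$.

### 1.1. Log-squared Regret without an Intermediate Relaxation

Theorem 1 (Section 3) bounds the regret of the JMZ policy, with tuning parameter $\kappa_1$, by
$$
\frac{8\kappa_1^2}{\alpha}\log^2T+s_0\,r_{\max}.
$$
Here $\alpha$ is the density lower bound, $r_{\max}$ is the largest reward, and $s_0$ depends only on $\kappa_1$. The bound holds for every horizon and every capacity vector. It allows real consumption vectors, unbounded densities, point masses and non-unique fluid solutions.

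Our constants differ in two ways from those displayed in the arXiv version of JMZ. The leading coefficient is quadratic in $\kappa_1$ rather than linear. Also, we validate their formula for $\kappa_1$ when consumptions are integers, and use a different matrix constant otherwise. Appendix A shows that both changes are necessary. We do not treat the second result of JMZ, an $O(\log T)$ bound under a growth condition.

### 1.2. Further Related Work

For finitely supported queries, Jasin and Kumar (2012) obtain constant regret under non-degeneracy. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) remove that condition. For continuous rewards, Li and Ye (2022) and Bray (2024) obtain logarithmic-level regret under non-degeneracy, and Chen and Wang (2025) weaken the conditions that plain re-solving needs. Zhang (2026a) proves that the order $\log^2T$ cannot be improved in the present model, even with one resource.

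Several of our ingredients are borrowed. The policy is that of JMZ, and it has precursors in Bumpensanti and Wang (2020) and Besbes et al. (2024). Charging each decision for the change it forces on a hindsight solution is the compensated coupling of Vera and Banerjee (2021). For one resource, Bray (2024) and Besbes et al. (2024) bound this charge by the probability of a disagreement times its cost. Lemma 1 is the cone decomposition of Cook, Gerards, Schrijver and Tardos (1986). Lemma 2 follows the pattern of their proximity proof and of its extension to separable convex objectives by Hochbaum and Shanthikumar (1990). What we add is that this pattern compares the fluid program directly with the realized hindsight program, using one count per type, and that a single swap then completes the analysis.

## 2. Problem Formulation and Our Approach

There are $m$ resources with initial capacities $C\in\mathbb R^m_{\ge0}$, and $n$ query types. Type $j$ has probability $p_j>0$, consumption vector $a_j\in\mathbb R^m_{\ge0}$ and reward distribution $F_j$. Let $A$ be the matrix with columns $a_1,\dots,a_n$, and let $p_{\min}=\min_jp_j$.

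The type and reward $(j_t,r_t)$ of query $t$ are drawn independently over $t=1,\dots,T$. After seeing them, an online policy $\pi$ chooses $x_t^\pi\in\{0,1\}$. It must keep $\sum_ta_{j_t}x_t^\pi\le C$. Its regret is
$$
\mathrm{Regret}(\pi)=\mathbb E\Big[\max\Big\{\sum_t r_tx_t:\ \sum_ta_{j_t}x_t\le C,\ x\in\{0,1\}^T\Big\}\Big]-\mathbb E\Big[\sum_tr_tx_t^\pi\Big].
$$

### 2.1. $O(\log^2T)$ Regret from Two Exchanges

Suppose that $s$ periods remain and that the fluid solution serves the best fraction $q_j$ of type $j$. Let $\delta$ be a suitable multiple of $\sqrt{\log s/s}$.

**An exchange across types.** Take the optimal hindsight solution whose type totals are closest to the fluid totals. If the two were far apart, we could move them toward each other while changing only types on which they differ by more than the sampling error. On those types, the hindsight solution would drop queries below the fluid threshold and add queries above it. Fluid optimality implies that this loses nothing, which contradicts the choice of the closest solution.

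**An exchange within a type.** The policy accepts type $j$ only if $q_j\ge\delta$, and rejects it only if $q_j\le1-\delta$. The nearby hindsight solution therefore has other type-$j$ queries to swap with the current one. The swap leaves resource use unchanged. It costs $O(\delta)$, and it costs nothing unless the current reward lies in a window of probability at most $2\delta$. The expected loss is thus $O(\log s/s)$, which sums to $O(\log^2T)$.

## 3. Policy with Log-squared Regret

We work under the assumption of JMZ.

**Assumption 1.** *There is $\alpha>0$ such that each $F_j$ is supported on an interval $[l_j,u_j]\subset[0,\infty)$, and either $l_j=u_j$ or $F_j$ has a density that is at least $\alpha$ throughout this interval.*

Put $r_{\max}=\max_ju_j$. Let $\rho_j(z)=F_j^{-1}(1-z)$ for $z\in[0,1]$, with $\rho_j(0)=u_j$ and $\rho_j(1)=l_j$. By Assumption 1, $\rho_j$ is $(1/\alpha)$-Lipschitz, and it is either constant or strictly decreasing.

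We generate the rewards as $r_t=\rho_{j_t}(U_t)$, where the $U_t$ are IID uniform on $[0,1]$ and independent of the types. We call $U_t$ the *rank* of query $t$, so that a low rank means a high reward. Ranks are used only in the analysis.

### 3.1. Decomposition into Myopic Regrets

Throughout, $s=T-t+1$. The hindsight linear program from period $t$ with capacity $c\ge0$ is
$$
V_t(c)=\max\Big\{\sum_{\tau=t}^Tr_\tau x_\tau:\ \sum_{\tau=t}^Ta_{j_\tau}x_\tau\le c,\ \ 0\le x_\tau\le1\Big\},\tag{1}
$$
and $V_{T+1}=0$. We call $x_\tau$ the *weight* of query $\tau$, and $y_j=\sum_{\tau\ge t:\,j_\tau=j}x_\tau$ the *total* of type $j$. The capacity constraint reads $Ay\le c$.

Let $c_t$ be the capacity held by the policy at the start of period $t$. Its myopic regret is
$$
R_t=V_t(c_t)-r_tx_t^\pi-V_{t+1}(c_{t+1}).
$$
This is the value that (1) loses, at $c=c_t$, when the constraint $x_t=x_t^\pi$ is added. Since $V_1(C)$ is at least the integral hindsight optimum, telescoping gives
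$$
\mathrm{Regret}(\pi)\le\sum_{t=1}^T\mathbb E[R_t].\tag{2}
$$
Both $R_t$ and the telescoping sum $\sum_{\tau\ge t}R_\tau$ are at most $V_t(c_t)$. Hence
$$
R_t\le s\,r_{\max}\qquad\text{and}\qquad\sum_{\tau=t}^TR_\tau\le s\,r_{\max}.\tag{3}
$$

### 3.2. Proximity of the Fluid and Hindsight Solutions

The fluid program in period $t$ is
$$
\max\Big\{\sum_{j=1}^nsp_j\int_0^{q_j}\rho_j(z)\,dz:\ \sum_{j=1}^nsp_jq_j\,a_j\le c,\ \ q\in[0,1]^n\Big\}.\tag{4}
$$

We need one fact about the matrix $A$. For $h,v\in\mathbb R^n$, say that $h$ *conforms* to $v$ if $(v,Av)$ is positive wherever $(h,Ah)$ is positive, and negative wherever $(h,Ah)$ is negative.

**Lemma 1.** *There is a constant $\kappa\ge1$, depending only on $A$, with the following property. For every $v\ne0$, some $h\ne0$ conforms to $v$ and satisfies $|v_j|\ge\|v\|_\infty/\kappa$ whenever $h_j\ne0$.*

For $z\in[0,1]$, let $N_j(z)$ be the number of type-$j$ queries in periods $t,\dots,T$ whose rank is at most $z$. The next lemma is deterministic.

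**Lemma 2.** *Let $q$ be any optimal solution of (4), and suppose that $|N_j(q_j)-sp_jq_j|\le\Delta$ for all $j$. Then (1) has an optimal solution whose totals satisfy $|y_j-sp_jq_j|\le\kappa\Delta$ for all $j$.*

Both lemmas are proved in Appendix C.

### 3.3. Policy and Regret Analysis

The following policy is Algorithm 1 of JMZ, run with the threshold of their Algorithm 2.

> **Algorithm 1** (boundary-attracted re-solving, with parameter $\kappa_1$). For $t=1,\dots,T$:
>
> 1. Set $\delta=2\kappa_1\sqrt{\log s/s}$. Choose any optimal solution $q$ of (4) with $c=c_t$.
> 2. Observe the type $j=j_t$ and the reward $r_t$.
> 3. If $q_j\ge1-\delta$, set $M=l_j$. Otherwise, if $q_j\le\delta$, set $M=u_j+1$. Otherwise, set $M=\rho_j(q_j)$.
> 4. Serve the query if and only if $r_t\ge M$ and $c_t\ge a_j$.

**Theorem 1.** *Let Assumption 1 hold, and let $\pi$ be Algorithm 1 with any $\kappa_1\ge(\kappa+1)/p_{\min}$. Let $s_0$ be the least integer $s\ge3$ with $s/\log s\ge16\kappa_1^2$. Then, for all $T\ge1$ and $C\ge0$,*
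$$
\mathrm{Regret}(\pi)\le\frac{8\kappa_1^2}{\alpha}\log^2T+s_0\,r_{\max}.
$$

**Proof of Theorem 1.** Fix a period with $s\ge s_0$, so that $\delta\le1/2$. Condition on the history before query $t$ arrives, which fixes $c_t$ and $q$. Put $\Delta=\sqrt{2s\log s}\ge2$. The choice of $\kappa_1$ gives, for every $j$,
$$
sp_j\delta\ \ge\ \sqrt2\,(\kappa+1)\Delta\ \ge\ (\kappa+1)\Delta+1.\tag{5}
$$

Let $\mathcal G$ be the event that $|N_j(z)-sp_jz|\le\Delta$ for every $j$ and every $z\in\{q_j-\delta,\,q_j,\,q_j+\delta\}\cap[0,1]$. Each $N_j(z)$ is binomial with parameters $s$ and $p_jz$. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G^c)\le6n/s^4$.

Suppose that $\mathcal G$ occurs. Let $x$ be the optimal solution given by Lemma 2, with totals $y$, and write $j=j_t$. We move weight among type-$j$ queries until $x_t=x_t^\pi$. This leaves $y$ unchanged, so the capacity constraint continues to hold.

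**Case (i): $r_t\ge M$.** Step 3 and $\delta\le1/2$ imply $q_j\ge\delta$. By (4) and (5), $c_t\ge sp_jq_ja_j\ge a_j$, so the query is served. By (5) again,
$$
y_j\ \ge\ sp_jq_j-\kappa\Delta\ \ge\ sp_j(q_j-\delta)+\Delta+1\ \ge\ N_j(q_j-\delta)+1.
$$
Hence the type-$j$ queries of rank above $q_j-\delta$ carry total weight at least $1$. Those other than query $t$ carry at least $1-x_t$, and each has reward at most $\rho_j(q_j-\delta)$. Moving weight $1-x_t$ from them to query $t$ shows that
$$
R_t\le\big(\rho_j(q_j-\delta)-\rho_j(U_t)\big)^+.\tag{6}
$$

**Case (ii): $r_t<M$.** The query is rejected, and Step 3 implies $q_j<1-\delta$. By (5),
$$
y_j\ \le\ sp_jq_j+\kappa\Delta\ \le\ sp_j(q_j+\delta)-\Delta-1\ \le\ N_j(q_j+\delta)-1.
$$
Hence the type-$j$ queries of rank at most $q_j+\delta$ have total spare room $\sum(1-x_\tau)\ge1$. Those other than query $t$ have room at least $x_t$, and each has reward at least $\rho_j(q_j+\delta)$. Moving weight $x_t$ from query $t$ to them shows that
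$$
R_t\le\big(\rho_j(U_t)-\rho_j(q_j+\delta)\big)^+.\tag{7}
$$

If $\rho_j$ is constant, the right sides of (6) and (7) are zero. If it is strictly decreasing, Step 3 forces $U_t\le q_j+\delta$ in Case (i) and $U_t\ge q_j-\delta$ in Case (ii). In either case the right side vanishes unless $|U_t-q_j|\le\delta$. The Lipschitz property then gives
$$
R_t\le\frac{2\delta}{\alpha}\,\mathbf 1\{|U_t-q_{j_t}|\le\delta\}\qquad\text{on }\mathcal G.
$$
The indicator has mean at most $2\delta$, because $U_t$ is uniform and independent of $j_t$. Using (3) on $\mathcal G^c$, we obtain
$$
\mathbb E[R_t]\ \le\ \frac{4\delta^2}{\alpha}+\frac{6n\,r_{\max}}{s^3}\ =\ \frac{16\kappa_1^2}{\alpha}\cdot\frac{\log s}{s}+\frac{6n\,r_{\max}}{s^3}.\tag{8}
$$

It remains to sum. Since $\kappa_1\ge2n$, we have $s_0\ge64n^2$. Comparison with integrals gives
$$
\sum_{s=s_0}^T\frac{\log s}{s}\le\frac12\log^2T,\qquad\sum_{s\ge s_0}\frac{6n}{s^3}\le\frac{3n}{(s_0-1)^2}\le1.
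$$
By (3), the periods with $s<s_0$ contribute at most $(s_0-1)r_{\max}$ in total. Substituting these bounds into (2) proves the theorem. ∎

**Remarks.** If every $F_j$ is a point mass, we may let $\alpha\to\infty$, and the regret is at most the constant $s_0r_{\max}$.

The Lipschitz constant was used only once. Suppose instead that each $\rho_j$ is constant or strictly decreasing, and is Hölder continuous with exponent $1/(1+\beta)$ for some $\beta>0$. The first term of (8) becomes $O(\delta^{(2+\beta)/(1+\beta)})$, and the regret is
$$
O\Big(T^{\frac{\beta}{2+2\beta}}(\log T)^{\frac{2+\beta}{2+2\beta}}\Big).
$$
Besbes et al. (2024) obtain this order for one resource with gaps in the reward support, and Zhang (2026a) proves it tight there.

## References

Besbes, O., Y. Kanoria and A. Kumar (2024). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

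Bray, R. L. (2024). Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*.

Bumpensanti, P. and H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7).

Chen, Y. and W. Wang (2025). Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.

Cook, W., A. M. H. Gerards, A. Schrijver and É. Tardos (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming* 34, 251–264.

Hochbaum, D. S. and J. G. Shanthikumar (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37, 843–862.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Jasin, S. and S. Kumar (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37(2).

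Jiang, J., W. Ma and J. Zhang (2022). Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996.

Li, X. and Y. Ye (2022). Online linear programming: Dual convergence, new algorithms, and regret bounds. *Operations Research* 70(5).

Mangasarian, O. L. and T.-H. Shiau (1987). Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM Journal on Control and Optimization* 25(3).

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Vera, A. and S. Banerjee (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).

Zhang, J. (2026a). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

Zhang, J. (2026b). Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

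## Appendix A. Detailed Comparison to the Constants of JMZ

This appendix is not needed for the proof of Theorem 1. JMZ set $\kappa_1=(m+2n)\bar a^n/p_{\min}$, where $\bar a\ge1$ bounds the Euclidean norms of the columns. They display the coefficient $(2\kappa_1+2+4\sum_j1/p_j)/\alpha$ in front of $\log^2T$.

**Their parameter is admissible for integer $A$.** Each cone in the proof of Lemma 1 lies in an orthant, so it is generated by its extreme rays. Each such ray spans the kernel of $n-1$ independent rows of $\binom{I}{A}$. By Cramer's rule, it has a generator whose entries are, up to sign, $0$, $1$ or minors of $A$. These are integers, and Hadamard's inequality bounds them by $\bar a^n$. We may therefore take $\kappa=n\bar a^n$. Then $\kappa+1\le(m+2n)\bar a^n$, so Theorem 1 applies to their value of $\kappa_1$.

**The coefficient must be quadratic in $\kappa_1$.** Take a single type that uses one unit of each of $m$ resources and has reward $1-U_t$, so that $\alpha=1$. Let every capacity be $K=\lfloor\sqrt T\rfloor$.

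With $k\ge1$ units left, Algorithm 1 accepts no ranks, all ranks, or the ranks below $k/s$. In the last case $\delta<k/s<1$, so
$$
\frac ks>\frac{s\delta^2}{k}\ge\frac{4\kappa_1^2\log k}{k}.
$$
Put $g_k=\min\{1,\,4\kappa_1^2\log k/k\}$. The sale made with $k$ units left, if there is one, therefore has mean reward at most $1-g_k/2$.

The hindsight optimum takes the $K$ lowest ranks. In expectation it earns $K-\frac{K(K+1)}{2(T+1)}\ge K-1$. For fixed $\kappa_1$, it follows that
$$
\mathrm{Regret}(\pi)\ge\frac12\sum_{k=1}^Kg_k-1=\frac{\kappa_1^2}{4}\log^2T-O(1).
$$
So our coefficient is within a factor of $32$ of the truth on this instance. The displayed coefficient of JMZ equals $2\kappa_1+6$ here. It is smaller than $\kappa_1^2/4$ once $\kappa_1\ge11$, which their formula gives for $m\ge9$.

**For real $A$, a bound on the column norms is not enough.** Let $T$ be even. Take one resource of capacity $T/2$ and two equally likely types. Type 1 has size $1$ and reward $1$. Type 2 has size $T^{-1/2}$ and reward $T^{-1/2}/2$.

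Let $X$ and $X'$ count the type-1 queries in the two halves of the horizon. For an arbitrary policy, let $Z$ be the capacity given to type 2 in the first half. Suppose that $T/4-\sqrt T\le X\le T/4$.

- If $Z\ge\sqrt T/8$ and $X'\ge T/4+\sqrt T$, the hindsight optimum is $T/2$, and the policy earns at most $T/2-\sqrt T/16$.
- If $Z<\sqrt T/8$ and $X'\le T/4-\sqrt T$, all queries fit together, and the policy has already refused type-2 reward of at least $\sqrt T/16$.

The count $X'$ is independent of $(X,Z)$. By the central limit theorem, one of these situations occurs with probability bounded away from zero. Every policy thus has regret $\Omega(\sqrt T)$ on this family, although $m$, $n$, $p$, $\alpha$, $r_{\max}$ and $\bar a$ stay fixed. The constants in any log-squared bound must therefore depend on $A$ through more than $\bar a$, as $\kappa$ does.

## Appendix B. Useful Known Results

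The proof of Theorem 1 uses two textbook facts.

**Lemma 3** (Hoeffding 1963). *If $N$ is binomial with $s$ trials and $\Delta>0$, then $\mathbb P(|N-\mathbb EN|>\Delta)\le2e^{-2\Delta^2/s}$.*

**Lemma 4** (Minkowski and Carathéodory; see Schrijver 1986, Chapter 7). *A cone in $\mathbb R^n$ defined by finitely many weak homogeneous linear inequalities has a finite set of generators. Every point of the cone is a nonnegative combination of at most $n$ of them.*

## Appendix C. Missing Proofs for Section 3

**Proof of Lemma 1.** The vectors that conform to $v$ form a polyhedral cone containing $v$. This cone depends only on the sign pattern of $(v,Av)$, so only finitely many cones arise. For each one, fix finitely many nonzero generators, scaled so that all their nonzero entries have absolute value at least $1$. Let $D$ be the largest absolute value of an entry of any of these generators, and set $\kappa=nD$.

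By Lemma 4, $v=\sum_k\lambda_kh^k$ for at most $n$ generators $h^k$ of its cone, with $\lambda_1\ge\lambda_2\ge\dots>0$. Thus $\|v\|_\infty\le\kappa\lambda_1$. All the $h^k$ conform to $v$, so there is no cancellation in any coordinate. Hence $|v_j|\ge\lambda_1|h^1_j|\ge\lambda_1$ whenever $h_j^1\ne0$. Take $h=h^1$. ∎

**Proof of Lemma 2.** Write $\hat y_j=sp_jq_j$. Among the optimal solutions $x$ of (1), which form a compact set, choose one whose totals minimize $\|y-\hat y\|_1$. Put $v=y-\hat y$, and suppose that $\|v\|_\infty>\kappa\Delta$.

Lemma 1 gives a nonzero $h$ that conforms to $v$, with $|v_j|>\Delta$ whenever $h_j\neq0$. For each such $j$ we select a type-$j$ query $\tau_j$.

- If $h_j>0$, then $y_j>\hat y_j+\Delta\ge N_j(q_j)$. So some type-$j$ query $\tau_j$ of rank above $q_j$ has $x_{\tau_j}>0$. In particular, $q_j<1$ and $r_{\tau_j}\le\rho_j(q_j)$.
- If $h_j<0$, then $0\le y_j<\hat y_j-\Delta\le N_j(q_j)$. So some type-$j$ query $\tau_j$ of rank at most $q_j$ has $x_{\tau_j}<1$. Here $q_j>0$ and $r_{\tau_j}\ge\rho_j(q_j)$.

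In both cases, $h_jr_{\tau_j}\le h_j\rho_j(q_j)$.

Let $\varepsilon>0$ be small. Since $h$ conforms to $v$, each entry of $A(\hat y+\varepsilon h)$ and of $A(y-\varepsilon h)$ lies between the corresponding entries of $A\hat y$ and $Ay$. Both vectors are therefore at most $c$.

It follows that the point with coordinates $q_j+\varepsilon h_j/(sp_j)$ is feasible for (4). Since $q$ is optimal and each $\rho_j$ is continuous, differentiating the objective at $\varepsilon=0$ gives $\sum_jh_j\rho_j(q_j)\le0$.

It also follows that replacing each $x_{\tau_j}$ by $x_{\tau_j}-\varepsilon h_j$ gives a feasible solution of (1). The objective changes by
$$
-\varepsilon\sum_{j:\,h_j\ne0}h_jr_{\tau_j}\ \ge\ -\varepsilon\sum_jh_j\rho_j(q_j)\ \ge\ 0,
$$
so the new solution is also optimal. Its totals are at $\ell_1$-distance $\|v\|_1-\varepsilon\|h\|_1$ from $\hat y$, which contradicts the choice of $x$. ∎
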